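# Triangle Listing with Memory Below the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\mu$-CONGEST model of Ben Basat et al. (SPAA 2025), every node has $\mu$ words of memory. They list all triangles in $n^{1+o(1)}/\sqrt\mu$ rounds when $\mu\le n^{4/3}$ is at least the maximum degree. They leave open the case of smaller memory, where a node must process its messages as a stream.

We show that their tradeoff does not extend to this case, and we find the tradeoff that replaces it. Suppose that each message depends only on the sender's memory and the recipient's identifier, and is read once, in an order fixed by an oblivious adversary. For $\mu\le n$, the worst-case randomized round complexity of triangle listing is then, up to a factor $n^{o(1)}$,

$$\min\Big\{n,\ \frac{n^2}{\mu^2}+\frac{n^{3/2}}{\mu^{9/8}}+\frac{n^{5/4}}{\mu^{3/4}}\Big\}.$$

In particular, $\sqrt n$ words of memory are essentially no better than a constant number. The lower bound allows arbitrary encodings of messages and memory, and holds when messages arrive in random order. The matching algorithm works on every graph.

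## 1 Introduction

A network switch handles each packet as it passes, using a small amount of fast memory. To capture this, Ben Basat, Censor-Hillel, Chang, Han, Leitersdorf and Schwartzman [1] added a bound of $\mu$ words per node to the CONGEST model. Their main results assume that $\mu$ is at least the maximum degree $\Delta$, so that a node can hold its neighbor list and a full round of messages. They observe that for $\mu<\Delta$ the arrival order of messages matters, suggest oblivious and adaptive adversaries that control it, and leave this regime for future work.

We study their central problem, triangle listing, in this regime. Here the nodes must together output all triangles of the network and nothing else. Any node may output any triangle, and outputs occupy no memory.

**The model.** The nodes have identifiers $1,\dots,n$, and words and messages have $O(\log n)$ bits. Local computation is unrestricted. A round has two phases.

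- **Sending.** The message from $u$ to a neighbor $v$ is a function of $u$'s memory at the start of the round, the two identifiers, the round number and the random coins.
- **Receiving.** A node reads its messages once, one at a time, each with its sender's identifier. After each message, and at the end of the round, it may update its memory and output triangles.

The initial memory may be any function of the neighbor list, but the list is not stored for free. An *oblivious* adversary fixes the graph and all arrival orders without seeing the coins. An *adaptive* adversary fixes the graph first, but sees the coins when choosing the orders. Our lower bounds allow shared coins, and our algorithms use only private ones. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $n$.

**Related work.** With unbounded memory, triangle listing takes $\tilde\Theta(n^{1/3})$ rounds [3, 10, 14]. Pagh and Silvestri [13] determine its I/O complexity when edges are indivisible. Two related models have memory below the degree. Compact message passing [2] lets a node write messages while it reads, and Theorem 1.2(b) below covers that ability. Elkin and Goldenfeld [6] let a node reread its port buffers, and our lower bounds do not apply there.

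### 1.1 Our Contributions

#### 1.1.1 Lower bounds

**Background.** The lower bound of [1] applies when a node can store all the messages of a round. For $n\le\mu\le n^{4/3}$ it matches their upper bound $n^{1+o(1)}/\sqrt\mu$. It is natural to ask whether a better algorithm could keep this running time without the assumption $\mu\ge\Delta$.

**Our results.** No algorithm can. Let

$$\mathcal R(n,\mu)=\min\Big\{n,\ \frac{n^2}{\mu^2}+\frac{n^{3/2}}{\mu^{9/8}}+\frac{n^{5/4}}{\mu^{3/4}}\Big\}.$$

**Theorem 1.1.** *Let $\mu\le n$. Every algorithm that lists triangles with probability at least $2/3$ against an oblivious adversary takes $\tilde\Omega(\mathcal R(n,\mu))$ rounds. This holds even if in each round the senders arrive in a fresh uniformly random order, common to all receivers.*

For $\mu=n^a$, the exponent of $\mathcal R$ is as follows. The last column is the result of [1].

| $a$ | $[0,\frac12]$ | $[\frac12,\frac47]$ | $[\frac47,\frac23]$ | $[\frac23,1]$ | $[1,\frac43]$ |
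|---|---|---|---|---|---|
| exponent | $1$ | $2-2a$ | $\frac32-\frac{9a}8$ | $\frac54-\frac{3a}4$ | $1-\frac a2$ |

For every fixed $0<a<1$, the bound exceeds $n/\sqrt\mu$ by a polynomial factor. Two of its terms hold in stronger models.

**Theorem 1.2.** *Let $\mu\le n$, and require success probability $2/3$.*

*(a) Listing takes $\tilde\Omega(\min\{n,n^2/\mu^2\})$ rounds even if the algorithm chooses the arrival orders, either in advance or by any rule applied to each node's incoming messages.*

*(b) With random orders, listing takes $\tilde\Omega(\min\{n,n^{5/4}/\mu^{3/4}\})$ rounds even if the senders know the entire graph and the entire past execution. The messages of a round need only be fixed before its order is drawn.*

#### 1.1.2 A matching algorithm

**Background.** The routing scheme of [1] saves a factor $\alpha$ in memory at a cost of $\alpha^2$ in rounds. More importantly, reaching $\mathcal R$ requires a node to make use of far more messages per round than it can store.

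**Our results.**

**Theorem 1.3.** *Let $\mu\le n$ be at least a sufficiently large constant. Against an oblivious adversary, the triangles of any $n$-node graph can be listed in $n^{o(1)}\mathcal R(n,\mu)$ rounds, with high probability (w.h.p.). Against an adaptive adversary, $n^{o(1)}\min\{n,n^{3/2}/\mu\}$ rounds suffice.*

### 1.2 Technical Overview

As in [1, 10], we use a random graph and bound the number of triangles that can be output per round.

**The senders' bottleneck.** Only its two endpoints know an edge, and each node exposes $\mu$ words per round. A dense subgraph on $k$ vertices therefore needs about $k/\mu$ rounds to enter the network's memory. Applying this at all time scales gives the term $n^2/\mu^2$.

**The receivers' bottleneck.** Pretend that messages are single edges. Call a vertex *fast* for a receiver if more than a $1/h$ fraction of its messages touch that vertex. There are $O(h)$ fast vertices, and they span $O(h^3)$ triangles. In random order, an arriving edge meets $O(\mu/h)$ stored edges at other vertices in expectation. This accounts for $O(n\mu/h)$ further triangles per round. Balancing gives the term $n^{5/4}/\mu^{3/4}$.

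Moreover, an edge that makes up a $1/h^2$ fraction of some node's stream is known to many senders. A sample of $\tilde O(h^2)$ senders thus knows all such edges in the whole network, so there are only $\tilde O(\mu h^2)$ of them. This gives the term $n^{3/2}/\mu^{9/8}$.

**Arbitrary encodings.** The main difficulty is that a message need not describe any edge. Its meaning may depend on the receiver's memory and on many other messages. We show that edges nevertheless have well-defined arrival rates.

A greedy argument, close to one that Gupta, Guruswami and Singhal [8] use for stream-decodable codes, assigns a small core of edges to each pool of messages. We then show that any sufficiently likely behavior of a receiver can be reproduced from a random pool with two candidates per position and a short hint. The rate of an edge is its probability of lying in the core, divided by the length of the interval considered.

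**The algorithm.** We keep the outer recursion of [1, 3], but decompose a sparse random subgraph whose degrees fit in memory. Each cluster then runs a three-level version of the partition scheme of [5], with one level for each bottleneck. Its last level turns a single random-looking round into many passes over a small graph, which the receiver processes by pivoting, as in [9].

### 1.3 The roadmap of the paper

Section 2 proves Theorems 1.1 and 1.2. Section 3 proves Theorem 1.3, with the procedure for a single cluster in Appendix A. Section 4 discusses what remains open.

## 2 Lower Bounds for Triangle Listing

Let $s=O(\mu\log n)$ be the number of memory bits. By enlarging $s$ and padding with isolated nodes, we may assume that $n$ and $s$ are powers of $4$ and that $s\ge\log n$. Suppose the algorithm takes $T\le n$ rounds.

Let $G\sim G(n,1/2)$, which has $\Omega(n^3)$ triangles with probability $1-o(1)$. Fix the coins so that the algorithm still succeeds with probability at least $2/3$ over $G$ and the orders.

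We use the fact that $m$ edges span $O(m^{3/2})$ triangles. A *dyadic interval* is a set $\{kj+1,\dots,(k+1)j\}$ with $j$ a power of two. For a function $f$ and a set $U$, we write $f(U)=\sum_{x\in U}f(x)$.

### 2.1 Short Descriptions of Edge Sets

A *decoder* is a procedure fixed before $G$ is drawn. From an input string $x$ it determines a vertex set $U$. It may inspect $G$ on all pairs not contained in $U$, and it returns a set of pairs inside $U$. By default $U=V$. The input is *valid* if all returned pairs are edges.

**Lemma 2.1.** *With probability at least $1-2/n$, every valid $x$ returns at most $2|x|+\log n$ pairs.*

*Proof.* Fix $x$ and condition on the pairs not contained in $U$. If $k$ pairs are returned, they are all edges with probability $2^{-k}$. A union bound gives failure probability at most $\sum_\ell 2^\ell2^{-2\ell-\log n}=2/n$. ∎

We use a constant number of decoders, and call $G$ *typical* if the lemma holds for all of them. For example, a node's outputs are determined by its memory and the messages it then reads. Hence, for typical $G$, if a node outputs only true triangles, then

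$$\text{its outputs during $j$ consecutive messages involve } O(s+j\log n)\text{ edges.}\tag{1}$$

Next, consider a decoder whose input is a *base* $x$, which determines $U$, followed by an *advice* string $y$. All strings are self-delimiting. Given several advice strings, the decoder returns the union of the results.

**Lemma 2.2.** *For typical $G$, every base $x$ has a core of $O(|x|+\log n)$ pairs such that every valid $(x,y)$ returns at most $4|y|$ pairs outside the core.*

*Proof.* Start from the empty set. While some valid $(x,y)$ returns more than $4|y|$ new pairs, add them. If the advice strings used so far have total length $Y$, the set has at least $4Y$ pairs. By Lemma 2.1, it has at most $2(|x|+Y)+\log n$ pairs. Thus $Y=O(|x|+\log n)$. ∎

### 2.2 The Senders' Bottleneck

*Proof of Theorem 1.2(a).* We may assume $s\le n/\log n$, since otherwise the claim is trivial. Fix the orders, or the rule that computes them, and consider a successful execution on a typical graph.

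A triangle containing $v$ is determined by $v$ and the opposite edge. By (1), only $\tilde O(Tn^2)$ triangles are output by one of their own vertices.

For each other triangle, select a node that outputs it. For a uniformly random set $W$, this node lies in $W$ and the triangle avoids $W$ with probability $1/16$. Fix a set $W$ for which this happens to at least a $1/16$ fraction of these triangles.

For an interval $J$ of rounds, let $C_J$ be the graph formed by the triangles that avoid $W$ and are output by $W$ during $J$. We claim that, for a constant $K$ and all $U\subseteq V\setminus W$,

$$|E(C_J[U])|\le K(ns+|J||U|s).\tag{2}$$

Give a decoder $U$, $W$, $J$, all memories at the start of $J$, and the memories of $U$ at the start of every round of $J$. It can inspect the neighbor list of every node outside $U$. It can therefore simulate these nodes throughout $J$ and return $C_J[U]$. Lemma 2.1 gives (2).

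Now *peel* $C_J$ by repeatedly deleting a vertex of degree at most $4K|J|s$. If the remainder has vertex set $U$ and $e$ edges, then $e\ge2K|J||U|s$. So (2) gives $e\le2Kns$. The remainder is empty once $4K|J|s\ge n$.

Charge a triangle output in round $t$ to the shortest dyadic interval $J\ni t$ whose peeling deletes one of its vertices. Then $|J|\le n/s$. All triangles charged to $J$ lie in a common set of $O(ns)$ edges. If $|J|>1$, this set is the union of the remainders of the two halves of $J$. If $|J|=1$, it is $C_J$ itself.

Write such a triangle as $xyz$, where $x$ is deleted first. There are $O(ns)$ choices for the directed edge $xy$, and then at most $4K|J|s$ choices for $z$. At most $T/j+1$ dyadic intervals of length $j$ contain a round of the execution. Summing over $j\le n/s$ gives

$$\Omega(n^3)\le\tilde O(Tn^2+Tns^2)+O(n^2s).$$

Since $s=o(n)$, the bound follows. ∎

### 2.3 Two Candidates per Position

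The next lemma shows that two random words can be mixed, using a short hint, to come close to any large set of words. Its proof is a sequential coupling in the style of Marton [11].

Let $\Omega=\Omega_1\times\dots\times\Omega_j$ be a product of finite sets. For $X,Y\in\Omega$ and $c\in\{0,1\}^j$, let $X\diamond_cY$ have $i$-th letter $X_i$ if $c_i=0$, and $Y_i$ otherwise. Identify $\{0,1\}^j$ with the field $\mathbb F_{2^j}$ and with the integers below $2^j$.

A *pool* is a tuple $(X,Y,\alpha,\beta)$, where $X,Y\in\Omega$ and $\alpha,\beta\in\mathbb F_{2^j}$ are independent and uniform.

**Lemma 2.3.** *Let $A\subseteq\Omega$ have density at least $e^{-\kappa}$, where $\kappa\ge1$. With probability at least $1/4$ over the pool, there is $k\le2^{O(\kappa)}$ such that $X\diamond_{\alpha k+\beta}Y$ is within Hamming distance $O(\kappa)$ of $A$.*

*Proof.* We generate a uniform word $Z\in A$ letter by letter, together with a pattern $c$.

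Given $Z_{<i}$, let $1+g$ be the required density of $Z_i$ relative to the uniform distribution on $\Omega_i$. Its relative entropy is $\delta_i=\mathbb E[(1+g)\ln(1+g)-g]$. By the chain rule, $\sum_i\mathbb E\delta_i\le\kappa$.

Let $g_0=g\cdot\mathbf 1[|g|\le1/4]$. The inequality $(1+g)\ln(1+g)-g\ge g^2/(2+2|g|/3)$ gives

$$\mathbb Eg_0^2\le3\delta_i,\qquad\mathbb E|g-g_0|\le9\delta_i.$$

Set $c_i=0$ with probability $\frac12+\frac12(g_0(X_i)-g_0(Y_i))$. Averaging over $X_i$ and $Y_i$, the selected letter has density $1+g_0-\mathbb Eg_0$. Since $\mathbb Eg=0$, this is within total variation distance $9\delta_i$ of $1+g$. Obtain $Z_i$ from the selected letter by a maximal coupling. Then $Z$ is uniform on $A$, and its expected distance from $X\diamond_cY$ is at most $9\kappa$.

The coin $c_i$ has relative entropy at most $(g_0(X_i)-g_0(Y_i))^2$ from a fair coin, and this has mean at most $6\delta_i$. Therefore, in nats,

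$$H(c\mid X,Y)\ge\sum_iH(c_i\mid X,Y,c_{<i},Z_{<i})\ge j\ln2-6\kappa.$$

By Markov's inequality, at least half of the pairs $(X,Y)$ have two properties. Conditioned on the pair, $c$ has relative entropy at most $24\kappa$ from uniform, and the expected distance above is at most $36\kappa$.

Fix such a pair. Let $S$ be the set of patterns whose mixture is within distance $72\kappa$ of $A$. Then $c\in S$ with probability at least $1/2$. By data processing, the density $\lambda$ of $S$ satisfies $\frac12\ln(1/\lambda)-\ln2\le24\kappa$. Hence $\lambda\ge2^{-O(\kappa)}$.

The values $\alpha k+\beta$ are uniform and pairwise independent. By Chebyshev's inequality, one of the first $\lceil2/\lambda\rceil$ of them lies in $S$ with probability at least $1/2$. If the field has fewer elements than that, use all of them, which succeeds whenever $\alpha\ne0$. ∎

### 2.4 Arrival Rates

Fix a typical $G$, a round, and the execution before that round. This fixes all messages of the round. The senders arrive in a uniformly random order $u_1,\dots,u_n$.

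View each node $v$ as taking $n$ steps. In step $i$ it gets $u_i$ and its message, or a blank if $u_i$ sends it nothing. Its end-of-round update is part of step $n$. For a dyadic interval $J$ of steps, let $C_{v,J}$ be the set of edges of the triangles that $v$ outputs during $J$.

**Lemma 2.4.** *Let $1\le h\le\sqrt n$. There is $\Lambda=O(\log^2n)$ such that, with probability at least $1-n^{-2}$, either a false triangle is output in the round or both of the following hold.*

*(i) Every $v$ has weights $r_v:V\to\mathbb R_{\ge0}$ with $r_v(V)\le\Lambda$ such that, for all $J$ and $U$, the number of edges of $C_{v,J}$ touching $U$ is at most*
$$|J|\,r_v(U)+\Lambda(s+|U|).$$

*(ii) There is one set $H$ of $\tilde O(sh^2)$ pairs such that, for all $v$, $J$ and $U_1,\dots,U_k$, the number of edges of $C_{v,J}\setminus H$ lying inside some $U_i$ is at most*
$$\frac{20|J|}{h^2}\sum_i|U_i|^2+\Lambda\Big(s+\sum_i|U_i|\Big).$$

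*Part (i) holds however the messages were produced.*

*Proof.* Fix a length $j$, and condition on the sets $\Omega_i=\{u_i,u_{i+j},u_{i+2j},\dots\}$ for $i\le j$. For each dyadic interval of length $j$, its word of senders is then uniform on $\Omega=\prod_i\Omega_i$.

We use two decoders. In both, the base contains the round number and a pool $(X,Y,\alpha,\beta)$.

- The *local* base for $v$ also lists what $v$ receives from each sender in $X$ and $Y$. It has $O(j\log n)$ bits.
- The *global* base instead lists the memories of these senders, and has $O(js)$ bits. Its set $U$ consists of all other vertices. The decoder can thus inspect the senders' neighbor lists and compute what they send to any node.

The advice names a node $v$, an interval $J$, a memory content $\sigma$, an index $k$, and a list of corrections. Each correction gives a position, a sender, and what $v$ receives from it. The decoder forms $X\diamond_{\alpha k+\beta}Y$, applies the corrections, and runs the steps $J$ of $v$ on this word from memory $\sigma$. It returns the edges of the output triangles that lie inside $U$.

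Let $D_v$ be the local core given by Lemma 2.2. Let $D$ be the global core together with all pairs that touch a sender in $X$ or $Y$. Let $\pi_{v,j}(e)$ and $\pi_j(e)$ be the probabilities, over the pool, that $e\in D_v$ and $e\in D$, respectively. A given vertex appears in $X$ with probability $j/n$, and likewise in $Y$. So, with $\pi'_j(e)$ the probability that $e$ is in the global core,

$$\sum_e\pi_{v,j}(e)=O(j\log n),\qquad\pi_j(e)\le\frac{4j}n+\pi'_j(e),\qquad\sum_e\pi'_j(e)=O(js).$$

**Claim.** There is a constant $K$ with the following property. Fix $v$, an interval $J$ of length $j$, a set $F$ of pairs, $\kappa\ge1$, and $\pi\in\{\pi_{v,j},\pi_j\}$. Except with probability $e^{-\kappa}$, either $v$ outputs a false triangle during $J$, or

$$|C_{v,J}\cap F|\le8\pi(F)+K(s+\kappa\log n).\tag{3}$$

To prove the claim, let $A\subseteq\Omega$ consist of the words on which *some* initial memory $\sigma$ makes $v$ output only true triangles and violate (3). Suppose $A$ has density above $e^{-\kappa}$.

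By Markov's inequality, the relevant set $D_v$ or $D$ has at most $8\pi(F)$ pairs in $F$ with probability at least $7/8$. The conclusion of Lemma 2.3 holds with probability at least $1/4$. So some pool has both properties.

For this pool, a violating run is described by a valid advice string of $O(s+\kappa\log n)$ bits. By Lemma 2.2, the run has only $O(s+\kappa\log n)$ edges outside $D_v$ or $D$. For large $K$, it therefore satisfies (3), a contradiction. This proves the claim.

For (i), take $\pi=\pi_{v,j}$, let $F$ be the pairs touching $U$, and let $\kappa=10(|U|+1)\ln n$. Define

$$r_v(x)=\sum_j\frac8j\sum_{e\ni x}\pi_{v,j}(e),$$

where $j$ ranges over the powers of two up to $n$. Then $r_v(V)=O(\log^2n)$.

For (ii), let $H_j=\{e:\pi'_j(e)>j/h^2\}$, which has $O(sh^2)$ pairs, and let $H=\bigcup_jH_j$. Outside $H_j$ we have $\pi_j(e)\le5j/h^2$. Take $\pi=\pi_j$, and let $F$ be the pairs outside $H_j$ that lie inside some $U_i$. Let $\kappa=10(u+1)\ln n$, where $u=\sum_i|U_i|$.

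There are at most $2n^2$ choices of $(v,J)$, and at most $(2n)^u$ lists of nonempty sets of total size $u$. A union bound completes the proof. ∎

### 2.5 The Receivers' Bottleneck

**Lemma 2.5.** *Let $h$ be a power of two with $\sqrt s\le h\le\min\{s,\sqrt n\}$. Consider a round with no false output in which Lemma 2.4(i) and (ii) hold. Every node $v$ has a set of $\tilde O(h)$ fast vertices such that*

*(a) $v$ outputs $\tilde O(ns/h)$ distinct triangles with a vertex that is not fast;*

*(b) $v$ outputs $\tilde O(ns/h)$ distinct triangles with an edge outside $H$.*

*Part (a) needs only (i).*

*Proof.* We drop $v$ from the notation. The *rate* $\rho(x)$ of a vertex is the least power of two that is at least $\max\{r(x),1/h\}$. Call $x$ fast if $\rho(x)>1/h$. There are at most $\Lambda h$ fast vertices, and at most $2\Lambda/\rho$ vertices of each rate $\rho>1/h$.

**Crowded vertices.** If $|J|\ge s$, then $|J|\rho(x)\ge1$. So by (i), at most $2\Lambda|J|\rho(U)+\Lambda s$ edges of $C_J$ touch $U$.

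Call $x$ *crowded* in $J$ if its degree in $C_J$ exceeds $8\Lambda|J|\rho(x)$. Applying the last bound to the crowded vertices shows that their total degree $Z$ satisfies $Z\le Z/2+2\Lambda s$. Hence

$$Z\le4\Lambda s.\tag{4}$$

Give each triangle an *apex*. For (a), this is a vertex that is not fast. For (b), it is the vertex opposite an edge outside $H$. There are $O(\log n)$ rates, so it suffices to count the triangles whose apex has a given rate $\rho$. Let $j=h/\rho$, so that $j\le h^2\le n$.

If $j<s$, then $\rho>h/s\ge1/h$, and there are $\tilde O(s/h)$ possible apexes. By (1), there are $\tilde O(n)$ possible opposite edges, and we are done.

So assume $j\ge s$, and split the round into $n/j$ dyadic intervals $J$ of length $j$. By (4), at most $s/h$ vertices of rate $\rho$ are crowded in $J$. By (1), each lies in $\tilde O(j)$ triangles output during $J$. Over the round, these contribute $\tilde O(ns/h)$.

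**Fans.** Now take a triangle, output during $J$, whose apex $z$ is not crowded in $J$. Let $I\subseteq J$ be the shortest dyadic interval of length at least $s$ that contains the output step and in which $z$ is not crowded.

If $|I|=s$, let $I'=I$. Otherwise, let $I'$ be the half of $I$ containing the step, so that $z$ is crowded in $I'$. The other two vertices of the triangle lie in the neighborhood $N$ of $z$ in $C_{I'}$. We call $N$ the *fan* of $z$ in $I'$.

Since $z$ is not crowded in $I$, we have $|N|\le16\Lambda|I'|\rho$. The fans of a given $I'$ have total size $\tilde O(s)$. This follows from (1) if $|I'|=s$, and from (4) otherwise. There are $n/i$ dyadic intervals of each length $i\ge s$. Summing over all fans therefore gives

$$\sum_N|N|=\tilde O(n),\qquad\sum_N|N|^2=\tilde O(ns\rho).\tag{5}$$

For $\rho=1/h$, the second sum bounds the number of remaining triangles by $\tilde O(ns/h)$. This proves (a), and also (b) for this rate.

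**Fast apexes.** Let $\rho>1/h$ and $\theta=j/h^2=1/(h\rho)$. In each $J$, while some set $U$ contains more than $40\theta|U|^2+2\Lambda|U|$ unmarked edges of $C_J\setminus H$, mark those edges. Applying (ii) to the sets used shows that the number $Z'$ of marked edges satisfies $Z'\le Z'/2+\Lambda s$. So $Z'\le2\Lambda s$.

Each marked edge is opposite at most $2\Lambda/\rho$ apexes. Over the round, this gives $\tilde O((n/j)\,s/\rho)=\tilde O(ns/h)$ triangles.

A fan $N$ of an interval inside $J$ contains at most $40\theta|N|^2+2\Lambda|N|$ unmarked edges of $C_J\setminus H$. By (5), these give $\tilde O(\theta ns\rho+n)=\tilde O(ns/h)$ triangles. ∎

*Proof of Theorems 1.2(b) and 1.1.* With positive probability, the algorithm succeeds, $G$ is typical and has $\Omega(n^3)$ triangles, and Lemma 2.4 holds in every round. Fix such an execution. Below, $h$ is rounded to a power of two.

If $s>n$, then (1) limits each node to $\tilde O(n^{3/2})$ triangles per round. Thus $T=\tilde\Omega(\sqrt n)$, as required.

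If $n^{1/3}\le s\le n$, take $h=(ns)^{1/4}$. By Lemma 2.5(a), each node outputs $\tilde O(ns/h+h^3)=\tilde O((ns)^{3/4})$ triangles per round. Hence $T=\tilde\Omega(n^{5/4}/s^{3/4})$. For smaller $s$, enlarge $s$ to about $n^{1/3}$. Only (i) was used, so Theorem 1.2(b) follows.

If $n^{1/2}\le s\le n^{2/3}$, take $h=n^{1/2}s^{-1/8}$. By Lemma 2.5(b), the number of distinct triangles that the whole network outputs in a round is

$$\tilde O(n^2s/h)+O(|H|^{3/2})=\tilde O(n^{3/2}s^{9/8}).$$

Hence $T=\tilde\Omega(n^{3/2}/s^{9/8})$. For $s>n^{2/3}$, this term is dominated by $n^{5/4}/s^{3/4}$. For $s<n^{1/2}$, Theorem 1.2(a) already gives $\tilde\Omega(n)$. That theorem applies after conditioning on the orders, which are independent of $G$. Together, the three bounds give Theorem 1.1. ∎

## 3 The Upper Bound for Triangle Listing

There is a simple algorithm with $2n$ rounds and $O(1)$ words. For each $w$ in turn, $w$ flags its neighbors, and the flagged nodes announce themselves. A flagged node $v$ that hears from $u$ outputs $uvw$.

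Let $\zeta=2^{\log^{0.9}n}$ and $\nu=\lfloor\mu/\zeta\rfloor$. If $\nu<\sqrt n$, the simple algorithm proves Theorem 1.3. Otherwise, set

$$p=\frac\nu n,\qquad q=\max\Big\{\sqrt{n\nu},\ \frac n{\nu^{1/4}}\Big\},\qquad T=\frac{n\sqrt q}\nu.$$

Against an adaptive adversary, set $q=n$ instead. In both cases,

$$\max\{\nu,n^{3/4}\}\le q\le n,\qquad T\ge\sqrt{n\zeta},\qquad T^2\ge\frac{n^{5/2}}{\nu^{3/2}},\qquad T\ge\frac{n^3}{(\nu q)^{3/2}}.\tag{6}$$

We give an algorithm with $n^{o(1)}(T+n^2/\nu^2)$ rounds. Running the faster of the two algorithms proves Theorem 1.3.

### 3.1 Tools

**Expanders.** We use the following deterministic CONGEST results.

1. One can remove at most a tenth of the edges so that every remaining component with an edge, called a *cluster*, has conductance $\phi=2^{-O(\sqrt{\log n\log\log n})}$. This takes $2^{O(\sqrt{\log n\log\log n})}$ rounds [4, Theorem 1.1].
2. In a cluster, if every node $v$ is the source and destination of $O(\deg v)$ messages, they can be delivered in $\mathrm{poly}(1/\phi)\,2^{O(\log^{2/3}n\log^{1/3}\log n)}$ rounds [4, Theorem 1.2].
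3. In a graph of diameter $D$, the nodes can be renumbered consecutively in $O(D+\log n)$ rounds so that every node can compute $\lfloor\log\deg v\rfloor$ from the new number of $v$ [3]. A cluster has $D=O(\phi^{-1}\log n)$.

We run these only on graphs of maximum degree $O(\nu)$. A node can then store everything it receives during a call in $\nu\,2^{O(\log^{0.7}n)}=o(\mu)$ words.

As in [7], a cluster can act as a parallel machine. Node $v$ hosts $2^{\lfloor\log\deg v\rfloor}$ consecutively numbered processors, where the degree is taken within the cluster. By item 3, everyone knows where each processor is hosted.

One layer of a sorting network or prefix-sum circuit costs one routing call. So, with $O(1)$ records per processor, the cluster can sort, sum, broadcast, append to an array, or answer one lookup by key per processor in $n^{o(1)}$ rounds. We call this amount of time a *step*.

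**Live edges.** The algorithm retires nodes and clears sets of nodes. An edge is *live* if neither endpoint is retired and the two endpoints have never been in a common cleared set. We maintain the invariant that every triangle with a non-live edge has been output.

Each node stores a label of $O(\log n)$ words, giving its status and its cleared set in each iteration so far. Every second round is reserved for broadcasting labels cyclically. In $O(\log n)$ rounds, a node can thus find its live neighbors among any $O(\nu)$ identifiers of its choice. We call this a *scan*. From now on, $\deg v$ is the live degree, which $O(n/\nu)$ scans compute.

### 3.2 Proof of Theorem 1.3

We repeat two stages $O(\log n)$ times. The letter $K$ denotes a sufficiently large constant.

**Stage 1: low degrees.** Call a node *low* if $\deg v\le1000T$.

Run the exponential-shift clustering of [12] with a constant parameter. It floods maxima for $O(\log n)$ rounds using $O(1)$ words, and leaves any given edge uncut with constant probability. Each center attaches the seed of a pairwise independent hash function from the identifiers to $\lceil n/\nu\rceil$ buckets.

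The nodes go through the buckets in lockstep. Each uses its own center's function and idles on buckets with more than $K\nu$ identifiers. Every node scans the current bucket. Every low node then sends up to $K\lceil T\nu/n\rceil$ of its live neighbors in the bucket to all its neighbors, one per round. If $w$ receives $u$ from $v$ and has found $u$ among its own neighbors, it outputs $uvw$.

Consider a live triangle $uvw$ with $v$ low. With constant probability, $v$ and $w$ share a hash function and, by Markov's inequality, neither limit is exceeded in the bucket of $u$. So $O(\log n)$ repetitions output all such triangles w.h.p., in $\tilde O(T)$ rounds. The low nodes then retire.

**Stage 2: clusters.** Form a *backbone* $B$ by keeping each live edge independently with probability $p$. The smaller endpoint flips the coin during a scan and then notifies the other. W.h.p., $B$ has maximum degree at most $2\nu$.

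Let $e(U)$ and $e_B(U)$ count the live edges and the backbone edges inside $U$. By a Chernoff bound and a union bound, w.h.p.,

$$e_B(U)\le2p\,e(U)+K|U|\log n\quad\text{for all }U.\tag{7}$$

Decompose $B$ into clusters. For a cluster with $c$ nodes and edge set $B_C$, let $M$ be the sum of the live degrees of its nodes, and let $d=M/c$. Call the cluster *useful* if $d\ge T$ and $|B_C|\ge pM/16$. Note that $pT=\sqrt q\gg\log n$.

In a useful cluster, let $A$ consist of the nodes $v$ that have at least $p(\deg v+d)/128$ edges in $B_C$ and satisfy $\deg v\le200c$.

Nodes that fail the first condition touch at most $pM/64$ edges of $B_C$. By (7), the other nodes span at least $M/50$ live edges. At most $M/(200c)$ nodes fail the second condition, and each has at most $c$ live edges inside the cluster. Therefore

$$e(A)\ge M/100.\tag{8}$$

**Lemma 3.1.** *In $\tilde O(T+n^2/\nu^2)$ steps, all useful clusters can in parallel output every live triangle with an edge inside their set $A$, w.h.p.*

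The proof is in Appendix A. After running this procedure, we clear each set $A$.

**Progress.** Suppose Stage 2 starts with $n'$ unretired nodes and $m'$ live edges. If $m'\le250n'T$, the next Stage 1 retires at least half of these nodes.

Otherwise, w.h.p. the clusters hold at least $0.8pm'$ backbone edges. Clusters with $|B_C|<pM/16$ hold at most $pm'/8$ of them. By (7), clusters with $d<T$ hold at most $2pn'T\le pm'/100$. So the useful clusters hold at least $pm'/2$.

By (7), each useful cluster has $|B_C|\le2pM$. Hence their values of $M$ sum to at least $m'/4$, and by (8) at least $m'/400$ edges stop being live. Thus $O(\log n)$ iterations leave no live edge. ∎

## 4 Discussion and future works

Against an oblivious adversary, our results and those of [1] determine the complexity of triangle listing, up to subpolynomial factors, for all $\mu\le n^{4/3}$.

Against an adaptive adversary, our bounds are tight for $\mu\le\sqrt n$. For larger $\mu\le n$, the complexity lies between $\mathcal R(n,\mu)$ and $n^{3/2}/\mu$, up to subpolynomial factors, and we do not know which is closer. An adaptive adversary can postpone the edges that a receiver is waiting for. It is unclear whether coding can overcome this.

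Lemma 2.4 uses little about triangles, so it may also help with larger subgraphs.

## A Listing Triangles Inside a Cluster

We prove Lemma 3.1, first for an oblivious adversary.

Let $E_A$ be the set of live edges touching $A$. It has at most $M$ edges and maximum degree at most $200c$, and it contains all the triangles we need. The cluster has $\Omega(pM)$ processors, and each $v\in A$ hosts $\Omega(p(\deg v+d))$ of them.

### A.1 Parameters

Each node of $A$ counts its $G$-neighbors in $A$. By (8), these counts sum to at least $M/50$, and the counts below $d/100$ contribute at most $M/100$. So for some $b\ge d/200$, the number $P$ of nodes with count in $[b,2b)$ satisfies $Pb=\Omega(M/\log n)$. These nodes are the *receivers*.

Set
$$\ell=\lfloor\min\{q,b\}/2\rfloor,\qquad N=\lfloor\ell/(10\ln n)\rfloor.$$
Let $g,t_1,t_3,t_2$ be the least powers of two with

$$g\ge\max\{1,N/\nu\},\qquad t_1\ge\sqrt{n/\nu},\qquad t_3\ge K\sqrt{M/N},\qquad t_2\ge\max\{t_1,t_3/\sqrt\nu\}.$$

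By (8), $c\ge d/100$. So $M\ge T^2/100$ and $M/N\ge n^2/(100\nu^2)$. It follows that $t_1\le t_2\le t_3$.

The cluster shares a random $5$-wise independent hash function with $t_3g$ values. It defines nested partitions of $V$ into $t_1$, $t_2$ and $t_3$ parts, called levels 1, 2 and 3. It also splits each level-3 part into $g$ *groups*. A *block* is the set of edges of $E_A$ between two level-3 parts, which may coincide.

### A.2 The Procedure

For each ordered triple of level-1 parts, with union $U$, do the following.

1. **Load.** The nodes of $A\cap U$ scan $U$, each at its own pace. They append their live edges inside $U$ to a distributed array, one edge per processor per step. Stop after $O(t_1)$ steps, and cap the array at $O(pM)$ records. Then remove duplicates and number the edges within each block.

2. For each triple of level-2 parts that refines the level-1 triple coordinatewise:

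   a. **Sample.** There are at most $3\nu$ blocks between two of these three parts. For each block, each node of $A$ independently draws a uniform number in $\{1,\dots,N\}$. It fetches the edge with that number, if there is one.

   b. **Stream.** Run $L$ streaming rounds, where $L$ is set below.

Before a streaming round, the cluster broadcasts the seed of a fresh pairwise independent function. This gives every identifier a uniformly random *task*. A task consists of a triple $(I_1,I_2,I_3)$ of level-3 parts refining the level-2 triple, and a starting group in $I_1$.

Each node of $A$ sends each neighbor the name of its cluster and its samples from the three blocks of that neighbor's task. It sends this message even if the samples are empty.

A receiver ignores other clusters and cuts its stream into segments of $\ell$ messages. It handles
$$\gamma=\min\{g,\lfloor b/(2\ell)\rfloor\}\ge1$$
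cyclically consecutive groups of $I_1$, beginning at its starting group, and spends two segments on each.

- In the first segment, it stores up to $O(\nu)$ distinct edges between the group and $I_2\cup I_3$.
- In the second segment, it outputs every triangle formed by two stored edges and an arriving edge between $I_2$ and $I_3$. It then forgets the stored edges.

Every output is a true triangle, and the memory bound is respected. Finally, set
$$\beta=(t_2/t_3)^3\,\gamma/g,\qquad L=\lceil2+2/(P\beta)\rceil.$$

### A.3 Correctness

Fix a live triangle $xyz$ with an edge inside $A$, and condition on the hash values of its vertices. Consider the triples of parts that contain it. We first record that

$$c/t_3\le\sqrt{nN/d}=o(N),\qquad\sqrt{nN/d}\le\sqrt{\nu\sqrt q}\le\nu.\tag{9}$$

The first estimate holds because $d\ge T$ and (6) give $dN=\omega(n)$. The second uses $d\ge T$, $N\le q$ and $\nu\ge\sqrt n$.

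By Markov's inequality, with suitable constants, the following all hold with probability at least $1/2$.

- The set $U$ has size $O(n/t_1)$, so it can be covered by $O(t_1)$ scans.
- The set $U$ spans $O(pM)$ edges of $E_A$. The expectation is $O(M/t_1^2+c/t_1+1)$, and $t_1\le d$.
- Each $v\in\{x,y,z\}\cap A$ has $O(\deg v/t_1+1)$ live neighbors in $U$. It can therefore append them in $O(t_1+1/(pt_1))=O(t_1)$ steps.
- Each of the triangle's three blocks has at most $N$ edges. The expectation is $O(M/t_3^2+c/t_3+1)=O(N/K^2)+o(N)$, by (9).
- The group of $x$ has $O(\nu)$ edges of $E_A$ to the level-3 parts of $y$ and $z$. The expectation is $O(N/g+c/t_3+1)=O(\nu)$, by (9).

Assume these events. All three edges are then loaded and get numbers at most $N$.

The arrival order is independent of the samples. So the $\ell$ senders of any given segment all miss a given one of these edges with probability at most $(1-1/N)^\ell\le n^{-10}$. W.h.p., this happens for no segment of any receiver in any of the $L$ rounds.

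A receiver then outputs $xyz$ whenever its task has the right triple and covers the group of $x$. This has probability $\beta$, pairwise independently over the receivers. By the second moment method, a streaming round succeeds with probability at least $\min\{1,P\beta\}/2$. So the $L$ rounds succeed with constant probability.

Repeating the whole procedure $O(\log n)$ times with fresh randomness outputs all required triangles w.h.p.

### A.4 Round Complexity

Since $M\le nd$ and $N=\tilde\Omega(\min\{q,d\})$, we have

$$t_3^2=\tilde O\big(n\max\{1,d/q\}\big),\qquad t_2^2=\tilde O\big((n/\nu)\max\{1,d/q\}\big).$$

**Loading** costs $O(t_1^4)=O(n^2/\nu^2)$ steps in total.

**Sampling** costs $O(1+\nu/(pd))=O(n/d)$ steps for each of the $t_2^3$ triples. If $d\le q$, the total is $\tilde O((n/\nu)^{3/2}\,n/T)$. If $d>q$, it is $\tilde O(n^3/(\nu q)^{3/2})$. Both are $\tilde O(T)$ by (6).

**Streaming.** We first check that $\gamma=\tilde\Omega(b/N)$. If $b\le q$, then $b/N=\tilde O(1)$. If $b>q$, then $b/N=\tilde O(n/q)=\tilde O(q/\nu)=\tilde O(g)$, and also $\lfloor b/(2\ell)\rfloor=\tilde\Omega(b/N)$.

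Hence $P\gamma=\tilde\Omega(M/N)=\tilde\Omega(t_3^2)$. The total number of streaming rounds, each preceded by one step, is therefore

$$t_2^3L=\tilde O(t_2^3+t_3g)=\tilde O\Big(T+\frac n{\sqrt q}+\frac{\sqrt{MN}}\nu\Big)=\tilde O(T).$$

### A.5 The Adaptive Adversary

Here $q=n$, so $b/N=\tilde O(1)$ and we may take $\gamma=1$. Replace the two segments by two entire rounds with the same tasks and samples. In each of them, a receiver hears all its neighbors in $A$, whatever the order.

Under the events of Section A.3, the receiver's storage does not overflow, so it finds the triangle in every arrival order. No other part of the algorithm depends on the order. The same analysis therefore applies with $T=n^{3/2}/\nu$, which is at least $n^2/\nu^2$. This completes the proof of Lemma 3.1. ∎
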